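\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Po}{P_{\Omega}}
\newcommand{\Pt}{\mathcal{P}_{T}}
\newcommand{\Ptp}{\mathcal{P}_{T^{\perp}}}

\begin{document}

\title{Universal Matrix Completion by Nuclear Norm Minimization\\ Takes $\Theta(r^{1/3}n^{5/3})$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal guarantee for matrix completion fixes one set of observed entries and recovers a whole class of low-rank matrices from it. Bhojanapalli and Jain gave such a guarantee for nuclear norm minimization on expander graphs, under a strong incoherence assumption. We show that no matrix of rank at least two satisfies this assumption unless $41\%$ of its entries are observed, and we replace it by a much weaker one. Our theorem contains theirs. It also shows that any Ramanujan graph with at least a constant times $\mu_0^{2/3}rn^{5/3}$ edges recovers all $\mu_0$-incoherent rank-$r$ $n\times n$ matrices that obey a spread condition, which random subspaces satisfy. The exponent $5/3$ is optimal. For every pattern with fewer than $cr^{1/3}n^{5/3}$ entries and \emph{every} matrix of rank $r\ge2$, the method fails after some permutation of the rows and columns of the matrix. Random patterns attain this bound up to a constant factor for all $2\le r\le n^{1-\gamma}$, for any fixed $\gamma>0$.
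\end{abstract}

\section{Introduction}
Matrix completion asks for a rank-$r$ matrix $M\in\R^{n\times n}$ given its entries on a set $\Omega$. Most guarantees fix $M$ first and then draw $\Omega$ at random. In the \emph{universal} problem, introduced by Bhojanapalli and Jain \cite{BJ}, one set $\Omega$ must serve a whole class of matrices.

The main theorem of \cite{BJ} takes $\Omega$ to be the edge set of any $d$-regular bipartite graph whose second singular value is at most $C\sqrt d$. It states that nuclear norm minimization recovers $M$ if $d\ge36C^2\mu_0^2r^2$ and two assumptions hold. The first, $A1$, is standard incoherence with parameter $\mu_0$. The second, $A2$, asks that any $d$ rows of a matrix of singular vectors of $M$ be isotropic up to an error $\delta_d\le1/6$.

This is usually read as a sample complexity of $O(nr^2)$. However, $A2$ also restricts $d$. We show that $\delta_d\ge1-\frac{\pi^2}{2}(d/n)^2$ for every matrix of rank at least two (Claim~\ref{cl:upper}). So beyond rank one the theorem applies only when $d\ge0.41n$. A guarantee with $o(n^2)$ entries has to allow $\delta_d$ to tend to $1$.

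Our main result, Theorem~\ref{thm:main}, does this. It drops the upper isotropy bound and lets the lower one be as small as a constant times $\mu_0^2r^3/d$. It contains the theorem of \cite{BJ} with the same constants, and so also repairs it, since a gap in the original proof was found in \cite{BV}. For bounded rank and coherence, it shows that every Ramanujan graph whose degree is a large multiple of $n^{2/3}$ recovers all matrices with well-spread singular subspaces (Corollary~\ref{cor:expander}).

Next, we ask whether some other assumption on $M$ could give a smaller degree. Permuting the vertices of a graph preserves its spectrum. Hence a theorem that covers all graphs with a given spectral gap recovers, along with $M$, every matrix obtained by permuting the rows and columns of $M$. We prove that for any $M$ of rank $r\ge2$, this already requires $cr^{1/3}n^{5/3}$ entries, whatever the pattern (Theorem~\ref{thm:lower}).

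Finally, we show that random patterns match this bound in both $n$ and $r$, with no logarithmic loss (Theorem~\ref{thm:random} and Corollary~\ref{cor:sharp}). For arbitrary Ramanujan graphs our upper and lower bounds agree in $n$ but differ by a factor $(\mu_0r)^{2/3}$.

\medskip\noindent{\bf Notation}: $U^i$ is the $i$-th row of $U$, written as a column. For a set $S$ of row indices, $U_S$ is $U$ with the rows outside $S$ set to zero. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F,\|\cdot\|_*,\|\cdot\|_\infty$ for the Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\circ$ and the all-ones vector is $\one$. A set $\Omega\sim\Ber(p)$ contains each entry independently with probability $p$.

\medskip\noindent{\bf Paper Organization}: Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} sets up the problem. Section~\ref{sec:results} states the results and proves the lower bound. Section~\ref{sec:disc} compares the assumptions. The two upper bounds are proved in Sections~\ref{sec:proof} and~\ref{sec:proofrandom}, with supporting proofs in the appendices.

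\section{Related work}\label{sec:related}
{\bf Matrix completion}: Cand\`es and Recht \cite{CR} proved exact recovery from random entries by constructing a dual certificate, and Gross \cite{Gross} introduced the golfing construction. For one fixed incoherent matrix, $O(\mu_0rn\log n)$ random entries are now known to suffice \cite{Hariri,Yan}. These results need $\Omega$ to be independent of $M$.

\medskip\noindent{\bf Universality}: The closest work to ours is \cite{BJ} and the paper of Burnwal and Vidyasagar \cite{BV}. With $\phi=C\mu_0r/\sqrt d$, the latter proves recovery under $A1$ and $A2$ when
\begin{equation}\label{eq:bv}
\delta_d+\phi<1\quad\text{and}\quad \frac dn>\frac{r(\delta_d^2+\phi^2)}{(1-\delta_d-\phi)(1-\phi^2)}.
\end{equation}
Lee, Mazumder, Song and Honorio \cite{Lee} extend this to irregular graphs.\footnote{They also state a guarantee for symmetric matrices under $A1$ alone. A further hypothesis is needed there. If $u$ is the indicator of vertex $1$ and its non-neighbors, then changing the sign of $u_1$ alters neither the observed entries nor the nuclear norm of $uu^T$.} Xu, Li and Lin \cite{XLL} analyze gradient methods under $A2$ with $\delta_d\le1/64$. For $r\ge2$, the hypotheses of \cite{BJ,BV,XLL} all force $d>n/3$; see Section~\ref{sec:disc}. Universal bounds for \emph{approximate} recovery appear in \cite{HSS,FNPPW}.

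\medskip\noindent{\bf Ill-conditioned subsets of rows}: The worst conditioning of a subset of rows is the subject of the numerically erasure-robust frames of Fickus and Mixon \cite{FM}, who also gave limits on the possible erasure rate. Wang \cite{Wang} treats Gaussian frames at high erasure rates. Gamarnik, Li and Zhang \cite{GLZ} count and regularize ill-conditioned neighborhoods in alternating minimization, and obtain approximate recovery from random regular graphs. We also set such neighborhoods apart, but we must then recover their rows exactly.

\section{Problem Definition \& Assumptions}\label{sec:def}
Let $M=U\Sigma V^T\in\R^{n_1\times n_2}$ be the compact SVD of a rank-$r$ matrix. Let $G$ be the $0$--$1$ indicator matrix of $\Omega$, viewed as a bipartite graph, and let $\Po(X)=G\circ X$. We say that $\Omega$ \emph{recovers} $M$ if $M$ is the unique optimum of
\begin{equation}\label{eq:nnm}
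\min\ \|X\|_*\quad\text{subject to}\quad\Po(X)=\Po(M).
\end{equation}
A \emph{relabeling} of $M$ is a matrix $\Pi_1M\Pi_2$, where $\Pi_1,\Pi_2$ are permutation matrices.

\medskip\noindent{\bf Assumptions on $G/\Omega$}: The graph is \emph{biregular of density $p>0$} if each row of $G$ has $pn_2$ ones and each column has $pn_1$ ones. We then set
\[
\lambda=\frac{\sigma_2(G)}{\sigma_1(G)},\qquad \Delta=\frac1pG-\one\one^T,\qquad\text{so that}\quad\|\Delta\|=\lambda\sqrt{n_1n_2}.
\]
A $d$-regular $n\times n$ graph with $\sigma_2(G)\le C\sqrt d$ has $p=d/n$ and $\lambda\le C/\sqrt d$. For Ramanujan graphs one can take $C=2$.

\medskip\noindent{\bf Incoherence assumptions}: Throughout, $K=\mu_0r$. The assumptions of \cite{BJ} are:
\begin{itemize}
\item[{\bf A1}] $\|U^i\|^2\le K/n_1$ and $\|V^j\|^2\le K/n_2$ for all $i,j$.
\item[{\bf A2}] $\|\frac1pU_S^TU_S-\Id\|\le\delta_d$ whenever $|S|=pn_1$, and $\|\frac1pV_S^TV_S-\Id\|\le\delta_d$ whenever $|S|=pn_2$.
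\end{itemize}
We keep $A1$ and replace $A2$ by a one-sided quantity. For $0<s\le1$, let $\theta(s)$ be the largest number such that
\[
U_S^TU_S\succeq\theta(s)\frac{|S|}{n_1}\Id\ \text{ whenever }|S|\ge sn_1,\qquad
V_S^TV_S\succeq\theta(s)\frac{|S|}{n_2}\Id\ \text{ whenever }|S|\ge sn_2.
\]
Then $0\le\theta(s)\le1$. By averaging over subsets, $A2$ implies $\theta(p)\ge1-\delta_d$. The definition also shows that if $\theta(s)\ge t^2$ with $t>0$, then
\begin{equation}\label{eq:slab}
\#\{j:\ |\ip{V^j}{x}|<t/\sqrt{n_2}\}<sn_2\quad\text{for every unit vector }x,
\end{equation}
and likewise for $U$.

Theorem~\ref{thm:main} uses only $A1$ and $\theta$. To state sample sizes for $n_1=n_2=n$, we use a spread condition with a constant $0<a\le1$:
\begin{itemize}
\item[{\bf A3}] $\theta(s)\ge a^2s^2$ for all $(r/n)^{1/3}\le s\le1$.
\end{itemize}
For random patterns we also use a flatness condition:
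\begin{itemize}
\item[{\bf A4}] $\|UV^T\|_\infty\le\sqrt r\,(\log n)^2/n$, and $\|U_S\|^2,\|V_S\|^2\le(r+|S|)(\log n)^2/n$ for all $S$.
\end{itemize}
All four assumptions are invariant under relabeling. Random subspaces satisfy $A3$ and $A4$ (Claim~\ref{cl:random}).

\section{Main Results}\label{sec:results}
We first give a deterministic guarantee for all biregular graphs. We then determine how many entries a universal guarantee for \eqref{eq:nnm} needs.

\subsection{Nuclear norm minimization on expanders}
\begin{theorem}\label{thm:main}
Let $M\in\R^{n_1\times n_2}$ have rank $r$ and satisfy $A1$, and let $\Omega$ be biregular of density $p$. Then $\Omega$ recovers $M$ if either of the following holds:
\begin{itemize}
\item[(a)] $\lambda\mu_0r\le\theta(p)/5$;
\item[(b)] $r\ge2$ and $\lambda\mu_0r^{3/2}\le\sqrt{\theta(p/2)}/100$.
\end{itemize}
\end{theorem}
For $r\ge2$ and a $d$-regular graph with $\sigma_2(G)\le C\sqrt d$, it is therefore enough that
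\[
d\ \ge\ C^2\mu_0^2r^2\cdot\min\left\{\frac{25}{\theta(p)^2},\ \frac{10^4\,r}{\theta(p/2)}\right\}.
\]
If $\delta_d\le1/6$, then $\theta(p)\ge5/6$, so (a) holds once $d\ge36C^2\mu_0^2r^2$. This is Theorem~4.2 of \cite{BJ}. The main gain is in (b), where the degree grows like $1/\theta$. For bounded $r$ and $\mu_0$ under $A3$, part (a) asks for a degree of order $n^{4/5}$, and part (b) lowers this to $n^{2/3}$.

\begin{corollary}\label{cor:expander}
Let $\Omega$ be a $d$-regular $n\times n$ graph with $\sigma_2(G)\le C\sqrt d$, where $C\ge1$. Let $r\ge2$ and $\mu_0\ge1$. If
\[
d\ge(200C\mu_0/a)^{2/3}\,r\,n^{2/3},
\]
then $\Omega$ recovers every rank-$r$ matrix that satisfies $A1$ and $A3$.
\end{corollary}
\begin{proof}
We have $p/2\ge(r/n)^{1/3}$, so $\sqrt{\theta(p/2)}\ge ad/(2n)\ge100C\mu_0r^{3/2}/\sqrt d$. Apply part (b).
\end{proof}

The graphs of F\"uredi \cite{Furedi} are explicit examples at this density. Let $H$ be a subgroup of $\mathbb F_q^*$. Index rows and columns by the $n=(q^2-1)/|H|$ orbits of $H$ on $\mathbb F_q^2\setminus\{0\}$, and join $x$ to $y$ if $x_1y_1+x_2y_2\in H$. The degree is $d=q$. Two distinct rows have no common neighbor if they lie on one line through the origin, and $|H|$ common neighbors otherwise. Hence $GG^T\preceq q\,\Id+|H|\one\one^T$ and $\sigma_2(G)\le\sqrt d$. For a fixed integer $k$ and primes $b\equiv1\pmod k$, the choice $q=b^2$, $|H|=k(b+1)$ gives $d\sim(kn)^{2/3}$.

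\subsection{Optimal number of entries}
The next theorem makes no incoherence assumption on $M$ and no regularity assumption on $\Omega$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\in\R^{n\times n}$ have rank $r\ge2$, and let $|\Omega|\le cr^{1/3}n^{5/3}$. Then some relabeling of $M$ is not an optimum of the corresponding problem \eqref{eq:nnm}.
\end{theorem}
\begin{proof}
Put $h=(r/n)^{1/3}\le1$. Some row of $\Omega$ has $d_0\le chn$ entries. We will find an index $i$, a vector $x\in\R^r$ and a set $S$ of $d_0$ columns such that
\begin{equation}\label{eq:witness}
\|V_Sx\|<\ip{U^i}{x}.
\end{equation}
To see that this suffices, relabel so that row $i$ is observed exactly on $S$. Then $M_t=M-te_i(Vx)^T+te_i(V_Sx)^T$ agrees with $M$ on $\Omega$. Write
\[
M-te_i(Vx)^T=(U\Sigma^{1/2}-te_ix^T\Sigma^{-1/2})(V\Sigma^{1/2})^T
\]
and use $\|XL^T\|_*\le\frac12(\|X\|_F^2+\|L\|_F^2)$. For small $t>0$ this gives
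\[
\|M_t\|_*\le\|M\|_*-t\ip{U^i}{x}+\tfrac12t^2x^T\Sigma^{-1}x+t\|V_Sx\|<\|M\|_*.
\]

To find $i$ and $x$, choose $i$ with probability $\|U^i\|^2/r$ and put $u=U^i/\|U^i\|$. Then $\E\,uu^T=\Id/r$. Let $g$ be a standard Gaussian vector in $u^\perp$ and let $x=u+g/\sqrt r$, so that $\ip{U^i}{x}=\|U^i\|$. Call $i$ \emph{heavy} if $\|U^i\|^2\ge r/(6n)$. This has probability at least $5/6$.

Fix a unit vector $v$. By Markov's inequality, with probability at least $1/6$ the index $i$ is heavy and $\ip uv^2\le3/(2r)$. Given such an $i$, the variable $\sqrt r\ip xv$ is Gaussian. Its mean has absolute value at most $\sqrt{3/2}$, and its variance $1-\ip uv^2$ lies in $[1/4,1]$ because $r\ge2$. So its density on $[-1,1]$ is at least an absolute constant $c_1\in(0,1/2)$. Therefore
\[
\Pr\big(i\text{ is heavy and }|\ip xv|\le h/\sqrt r\big)\ge c_1h/3.
\]
At least $n/2$ columns have $\|V^j\|^2\le2r/n$. Summing over them, we find an outcome in which $i$ is heavy and at least $c_1hn/6$ columns satisfy $|\ip{V^j}{x}|\le h\sqrt{2/n}$. Set $c=c_1/6$ and let $S$ consist of $d_0$ of these columns. Then
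\[
\|V_Sx\|^2\le2ch^3=\frac{2cr}{n}<\frac r{6n}\le\|U^i\|^2,
\]
which is \eqref{eq:witness}.
\end{proof}

So Corollary~\ref{cor:expander} has the best possible dependence on $n$. Random patterns have the best possible dependence on $r$ as well.

\begin{theorem}\label{thm:random}
For all $a,\gamma\in(0,1]$ there is a constant $C_0$ with the following property. Let $M\in\R^{n\times n}$ have rank $r$ and satisfy $A1$, $A3$ and $A4$, with $\mu_0r\le n^{1-\gamma}$. Let $\Omega\sim\Ber(p)$ with
\[
p\ge C_0(\mu_0r/n)^{1/3}.
\]
Then with probability $1-o(1)$ as $n\to\infty$, uniformly in $M$, the set $\Omega$ recovers all relabelings of $M$ simultaneously.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $m(n,r)$ be the least size of a set $\Omega$ that recovers every member of some nonempty class of rank-$r$ $n\times n$ matrices closed under relabeling. For fixed $\gamma>0$ and $2\le r\le n^{1-\gamma}$,
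\[
m(n,r)=\Theta(r^{1/3}n^{5/3}).
\]
Moreover, there is one set of $O((r+\log n)^{1/3}n^{5/3})$ entries that recovers all relabelings of $U\Sigma V^T$, for all $\Sigma$, for a $1-o(1)$ fraction of the pairs $(U,V)$ under Haar measure.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Claim~\ref{cl:random} supplies a matrix satisfying $A1$, $A3$ and $A4$ with $\mu_0=6$ and $a=1/8$. Theorem~\ref{thm:random}, with $\gamma/2$ in place of $\gamma$, then gives the upper bound. For the last statement, use the Gaussian case of Claim~\ref{cl:random} and Fubini's theorem, noting that the proof of Theorem~\ref{thm:random} does not involve $\Sigma$.
\end{proof}

\section{Discussion}\label{sec:disc}
We now compare $A2$ with $A3$. The first claim says that beyond rank one, some small set of rows is always badly conditioned.

\begin{claim}\label{cl:upper}
Every matrix of rank $r\ge2$ satisfies $\theta(s)\le\frac{\pi^2}{2}s^2$ for all $0<s\le1$. In particular, $A2$ can hold only if $\delta_d\ge1-\frac{\pi^2}{2}p^2$.
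\end{claim}
Thus $\delta_d\le1/6$ forces $p\ge\sqrt{5/3}/\pi>0.41$. Similarly, if $p\le1/3$ then $\delta_d\ge0.45$, and \eqref{eq:bv} would require $p>2\delta_d^2/(1-\delta_d)>0.7$. So \eqref{eq:bv} forces $p>1/3$.

The claim also shows that the power $s^2$ in $A3$ is the best one can ask for. The second claim says that it is the typical behavior.

\begin{claim}\label{cl:random}
Fix $\gamma>0$ and let $r\le n^{1-\gamma}$. Let $\Gamma,\Lambda\in\R^{n\times r}$ have independent entries, either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. Let $O$ be an independent Haar orthogonal matrix, and put $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ and $V=\Lambda(\Lambda^T\Lambda)^{-1/2}O$. With probability $1-o(1)$:
\begin{itemize}
\item $A1$ holds with $\mu_0=6$ in the uniform case, and with $\mu_0r=O(r+\log n)$ in the Gaussian case;
\item $\theta(s)\ge s^2/64$ for all $s\ge(r/n)^{2/5}$, so $A3$ holds with $a=1/8$;
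\item $A4$ holds.
\end{itemize}
\end{claim}
In the Gaussian case, $U$ and $V$ are independent and Haar distributed.

Two restrictions on Theorem~\ref{thm:lower} should be kept in mind. First, it concerns classes closed under relabeling. It does not apply to a hypothesis imposed only on the neighborhoods of one particular graph. Second, it concerns the program \eqref{eq:nnm} and is not an information-theoretic bound. For example, $r$ full rows and $r$ full columns determine a rank-$r$ matrix whenever all $r\times r$ minors of $U$ and $V$ are nonzero.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Both parts construct a dual certificate. For (a) we analyze the least-squares certificate of \cite{CR}. For (b) we use the spectral gap to show that few rows and columns have badly conditioned neighborhoods. On these we build the certificate by hand, with uniformly small entries, so that the spectral gap controls their joint contribution. The remaining error is corrected on the well-conditioned part.

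Let $T=\{UX^T+LV^T:X\in\R^{n_2\times r},\,L\in\R^{n_1\times r}\}$. Let $\Pt$ be the orthogonal projection onto $T$, so that $\Ptp(Z)=(\Id-UU^T)Z(\Id-VV^T)$. Every $Z\in T$ can be written with $U^TL=0$, and then $\|Z\|_F^2=\|X\|_F^2+\|L\|_F^2$. The equation $\Pt(Y)=UV^T$ is equivalent to the pair $YV=U$, $Y^TU=V$.

\medskip\noindent{\bf Conditions on the dual certificate}: We use the standard criterion.
\begin{lemma}[{\cite[Lemma 3.1]{CR}}]\label{lem:dc}
Suppose that $\Po$ is injective on $T$, and that some $Y$ supported on $\Omega$ satisfies $\Pt(Y)=UV^T$ and $\|Y-UV^T\|<1$. Then $\Omega$ recovers $M$.
\end{lemma}

The next three lemmas are proved in Appendix~\ref{app:lemmas}. The first collects consequences of the spectral gap. Its parts (i) and (ii) are essentially in \cite{BJ,BV}. Define
\[
A_j=\frac1p\sum_iG_{ij}U^iU^{iT},\qquad B_i=\frac1p\sum_jG_{ij}V^jV^{jT}.
\]
\begin{lemma}\label{lem:gap}
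Assume $A1$ and $\|\Delta\|\le\lambda\sqrt{n_1n_2}$. Let $L\in\R^{n_1\times r}$ and $X\in\R^{n_2\times r}$.
\begin{itemize}
\item[(i)] $\|\Delta\circ(LX^T)\|\le\lambda\sqrt{n_1n_2}\,\max_i\|L^i\|\,\max_j\|X^j\|$.
\item[(ii)] If $U^TL=0$, then $\frac1p|\ip{\Po(UX^T)}{LV^T}|\le\lambda K\|X\|_F\|L\|_F$.
\item[(iii)] $\sum_j\|A_j-\Id\|_F^2\le\lambda^2Krn_2$ and $\sum_i\|B_i-\Id\|_F^2\le\lambda^2Krn_1$.
\end{itemize}
\end{lemma}

The second lemma builds the certificate on a set of exceptional rows. It uses expansions with uniformly small coefficients, in the spirit of Kashin representations \cite{LV}. It does not need regularity, and it holds equally with rows and columns exchanged.
\begin{lemma}\label{lem:flat}
Assume $A1$ and $\|\Delta\|\le\lambda\sqrt{n_1n_2}$. Let $I\subseteq[n_1]$, $J\subseteq[n_2]$ and $t>0$. Suppose that for each $i\in I$ and each unit vector $x$, at least $pn_2/4$ indices $j\notin J$ satisfy $(i,j)\in\Omega$ and $|\ip{V^j}{x}|\ge t/\sqrt{n_2}$. Then some $Y_1$ supported on $\Omega\cap(I\times J^c)$ satisfies
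\[
Y_1V=U_I,\qquad\|Y_1\|\le\frac{4\sqrt K}{t}\Big(\sqrt{|I|/n_1}+\lambda\Big).
\]
\end{lemma}

The third lemma assembles the pieces, for an arbitrary $\Omega$. Given $I$ and $J$, put
\[
\Omega_0=\Omega\cap(I^c\times J^c),\qquad T_0=\{UX^T+LV^T:\ X_J=0,\ L_I=0,\ U^TL=0\}.
\]
\begin{lemma}\label{lem:repair}
Let $0<\kappa\le1$ and $0\le\varepsilon\le\kappa/13$. Then $\Omega$ recovers $M$ if the following hold.
\begin{itemize}
\item[(R1)] $\|U_I\|_F\le\varepsilon$ and $\|V_J\|_F\le\varepsilon$.
\item[(R2)] $\|P_{\Omega_0}(Z)\|_F\ge\kappa\|Z\|_F$ for all $Z\in T_0$.
\item[(R3)] Some $Q$ supported on $\Omega$ has $\|Q-UV^T\|\le\frac14$, $\|QV-U\|_F\le\varepsilon$ and $\|Q^TU-V\|_F\le\varepsilon$.
\item[(R4)] For each $i\in I$, the vectors $V^j$ with $j\notin J$ and $(i,j)\in\Omega$ span $\R^r$. Some $Y_1$ supported on $\Omega\cap(I\times J^c)$ has $Y_1V=U_I$ and $\|Y_1\|\le\frac18$.
\item[(R5)] For each $j\in J$, the vectors $U^i$ with $i\notin I$ and $(i,j)\in\Omega$ span $\R^r$. Some $Y_2$ supported on $\Omega\cap(I^c\times J)$ has $Y_2^TU=V_J$ and $\|Y_2\|\le\frac18$.
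\end{itemize}
\end{lemma}
The hypothesis of Lemma~\ref{lem:flat} implies the spanning condition in (R4).

If $\lambda=0$, then every entry is observed and there is nothing to prove. So we assume $\lambda>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\theta=\theta(p)$. Then $\theta>0$, and $A_j,B_i\succeq\theta\,\Id$ for all $i,j$.

\smallskip\noindent{\bf Injectivity:} Let $Z=UX^T+LV^T$ with $U^TL=0$. By Lemma~\ref{lem:gap}(ii),
\begin{equation}\label{eq:inj}
\frac1p\|\Po(Z)\|_F^2\ge\sum_jX^{jT}A_jX^j+\sum_iL^{iT}B_iL^i-2\lambda K\|X\|_F\|L\|_F\ge(\theta-\lambda K)\|Z\|_F^2.
\end{equation}
So $\Po$ is injective on $T$. The certificate for $r=1$ is given in Appendix~\ref{app:rankone}. Assume now that $r\ge2$.

\smallskip\noindent{\bf The certificate:} By \eqref{eq:inj}, there is $Z\in T$ such that $Y=\frac1p\Po(Z)$ satisfies $\Pt(Y)=UV^T$. Put $E=Y-Z=\Delta\circ Z$. Then $Y-UV^T=\Ptp(E)$, so it suffices to show that $\|E\|<1$.

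Since $Z=UV^T-\Pt(E)$, we have $Z=UX^T+LV^T$ with $X=\frac12V-X_0$ and $L=\frac12U-L_0$, where
\[
X_0=(\Id-\tfrac12VV^T)E^TU,\qquad L_0=(\Id-\tfrac12UU^T)EV.
\]
Both $X_0$ and $L_0$ have spectral norm at most $\|E\|$.

\smallskip\noindent{\bf Bounding $\|E\|$:} Fix a column $j$ and let $N$ be its set of neighbors. Column $j$ of $Z$ equals $U(X^j+\frac12V^j)-L_0V^j$. So the equation $U^TYe_j=V^j$ can be solved as
\[
X^j=(A_j^{-1}-\tfrac12\Id)V^j+(U_N^TU_N)^{-1}U_N^TL_0V^j.
\]
Here $\|A_j^{-1}-\frac12\Id\|\le\frac1\theta-\frac12$ and $\|(U_N^TU_N)^{-1}U_N^T\|\le(p\theta)^{-1/2}$. Claim~\ref{cl:upper} gives $\theta\le\sqrt\theta\le\frac94p$, so $(p\theta)^{-1/2}\le\frac3{2\theta}$. Hence
\[
\|X^j\|\le\beta\|V^j\|,\qquad\text{where }\beta=\frac1\theta-\frac12+\frac{3\|E\|}{2\theta}.
\]
By symmetry, $\|L^i\|\le\beta\|U^i\|$. Applying Lemma~\ref{lem:gap}(i) to $UX^T$ and to $LV^T$ gives
\[
\|E\|\le2\lambda K\beta\le\frac25-\frac\theta5+\frac35\|E\|.
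\]
Thus $\|E\|\le1-\theta/2<1$, and Lemma~\ref{lem:dc} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\tau=\sqrt{\theta(p/2)}$ and $\eta=\lambda K\sqrt r$. By hypothesis and Claim~\ref{cl:upper},
\[
0<\eta\le\tau/100\le p/90.
\]
Let $I=\{i:\lambda_{\min}(B_i)<\frac12\}$ and $J=\{j:\lambda_{\min}(A_j)<\frac12\}$. By Lemma~\ref{lem:gap}(iii),
\begin{equation}\label{eq:few}
\frac{|I|}{n_1},\ \frac{|J|}{n_2}\ \le\ 4\lambda^2Kr=\frac{4\eta^2}{K}\le\frac p4.
\end{equation}
We apply Lemma~\ref{lem:repair} with $\varepsilon=2\eta$ and $\kappa=\sqrt p/2$, which satisfy $\varepsilon\le p/45\le\kappa/13$. Condition (R1) follows from \eqref{eq:few} and $A1$.

\smallskip\noindent{\bf Checking (R2):} Let $Z=UX^T+LV^T\in T_0$. For $j\notin J$, removing the terms $i\in I$ from $A_j$ lowers its least eigenvalue by at most $\|U_I\|^2/p\le4\eta^2/p$. The same holds for $B_i$ with $i\notin I$. The product $(UX^T)_{ij}(LV^T)_{ij}$ vanishes outside $I^c\times J^c$, so its sums over $\Omega_0$ and over $\Omega$ agree. As in \eqref{eq:inj},
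\[
\frac1p\|P_{\Omega_0}(Z)\|_F^2\ge\Big(\frac12-\frac{4\eta^2}{p}-\lambda K\Big)\|Z\|_F^2\ge\frac14\|Z\|_F^2.
\]

\noindent{\bf Checking (R3):} Take $Q=\frac1p\Po(UV^T)$. Lemma~\ref{lem:gap}(i) gives $\|Q-UV^T\|\le\lambda K\le\frac14$. Row $i$ of $QV-U$ is $(B_i-\Id)U^i$, so $\|QV-U\|_F\le\eta$ by Lemma~\ref{lem:gap}(iii). The bound for $Q^TU-V$ is symmetric.

\smallskip\noindent{\bf Checking (R4) and (R5):} Fix a row and a unit vector $x$. Of the $pn_2$ neighbors of the row, fewer than $pn_2/2$ have $|\ip{V^j}{x}|<\tau/\sqrt{n_2}$, by \eqref{eq:slab}. At most $pn_2/4$ lie in $J$, by \eqref{eq:few}. So Lemma~\ref{lem:flat} applies with $t=\tau$ and gives
\[
\|Y_1\|\le\frac{4\sqrt K}{\tau}\Big(\frac{2\eta}{\sqrt K}+\lambda\Big)\le\frac{12\eta}{\tau}\le\frac18.
\]
This proves (R4), and (R5) is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{sec:proofrandom}
There are $(n!)^2$ relabelings, so the usual polynomially small failure probabilities do not allow a union bound. We show instead that, except with probability $n^{-3n}$, the set $\Omega$ contains all but $O(n\log n)$ entries of a pattern that is good for $M$. Lemma~\ref{lem:repair} then deals with the missing entries.

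Adding observations preserves recovery, so we take $p=C_0(K/n)^{1/3}$ with $C_0\ge2$. Put $d=pn$ and $\ell=\log n$. Then
\begin{equation}\label{eq:scales}
n^{-1/3}\le p\le C_0n^{-\gamma/3},\qquad r\le K=p^2d/C_0^3,\qquad pd\ge n^{1/3}.
\end{equation}
In particular, $p$ times any fixed power of $\ell$ tends to zero. Throughout, $n$ is large in terms of $a$ and $\gamma$.

Call a pattern $\Omega'$ \emph{good} for $M$ if
\begin{equation}\label{eq:good1}
\tfrac p4\|Z\|_F^2\le\|P_{\Omega'}(Z)\|_F^2\le p\|Z\|_F^2\quad\text{for all }Z\in T,
\end{equation}
and some $Q'$ supported on $\Omega'$ satisfies
\begin{equation}\label{eq:good2}
\|Q'-UV^T\|\le\tfrac18,\qquad\|\Pt(Q')-UV^T\|_F\le\tfrac1n,\qquad\|Q'\|_\infty\le\sqrt r\,\ell^4/d.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:random}. The first is the golfing scheme of \cite{Gross}, in the form used in \cite{CLMW}. The second is proved by Marton's coupling method \cite{Marton}.

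\begin{lemma}\label{lem:good}
Under the hypotheses of Theorem~\ref{thm:random}, a pattern $\Omega'\sim\Ber(p/2)$ is good for $M$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:couple}
Let $\mathcal A$ be a family of patterns that has probability at least $1/2$ under $\Ber(p/2)$. Let $\Omega\sim\Ber(p)$ and $t>0$. With probability at least $1-e^{-t}$, some $\Omega'\in\mathcal A$ satisfies $|\Omega'\setminus\Omega|\le2t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\mathcal E$ be the event that every row and column of $\Omega$ has at least $0.9d$ entries and that $\|G-p\one\one^T\|\le C_1\sqrt d$. For an absolute constant $C_1$, it has probability $1-o(1)$. This follows from the Chernoff bound and the standard spectral bound for random graphs with $d\ge\log n$; see \cite{FO} and \cite[Theorem 5.2]{LR}. On $\mathcal E$, we may use Lemma~\ref{lem:flat} with $\lambda=C_1/\sqrt d$.

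The event $\mathcal E$ does not involve $M$. We prove that every $M$ satisfying the hypotheses has
\begin{equation}\label{eq:goal}
\Pr(\mathcal E\text{ holds and }\Omega\text{ does not recover }M)\le3n^{-3n}.
\end{equation}
The hypotheses are invariant under relabeling and $(n!)^2\le n^{2n}$, so the theorem follows by a union bound.

\smallskip\noindent{\bf Counting thin rows:} Put $t_1=a\sqrt p/2$. Call a row \emph{thin} if, for some unit vector $x$, more than $d/2$ of its neighbors $j$ satisfy $|\ip{V^j}{x}|<t_1/\sqrt n$. Take a $(t_1/\sqrt n)$-net of the unit sphere of size at most $(3\sqrt n/t_1)^r\le n^r$. Since $\|V^j\|\le1$, a thin row has more than $d/2$ neighbors in the set $\{j:|\ip{V^j}{x'}|<2t_1/\sqrt n\}$ for some net point $x'$. By $A3$ and \eqref{eq:slab}, this set has fewer than $\sqrt p\,n$ elements. By the binomial tail bound and \eqref{eq:scales}, a given row is thin with probability at most
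\[
n^r(2e\sqrt p)^{d/2}\le n^{r-\gamma d/14}\le n^{-\gamma d/20}.
\]
The rows are independent. So the probability that more than $80/(\gamma p)$ of them are thin is at most $2^nn^{-4n}\le n^{-3n}$. The same holds for columns.

\smallskip\noindent{\bf Choosing the exceptional sets:} By Lemmas~\ref{lem:good} and~\ref{lem:couple}, except with probability $n^{-3n}$ there is a good $\Omega'$ such that $F=\Omega'\setminus\Omega$ has $|F|\le6n\ell$. Assume this, the two bounds on thin rows and columns, and $\mathcal E$. To prove \eqref{eq:goal}, it remains to show that $\Omega$ then recovers $M$.

Let $I$ and $J$ be the sets of rows and of columns that contain more than $d/\ell^3$ elements of $F$. Then
\[
|I|,|J|\le6\ell^4/p\le d/\ell^3.
\]
We apply Lemma~\ref{lem:repair} with $\kappa=\sqrt p/3$ and $\varepsilon=\ell^5p=o(\kappa)$. Condition (R1) holds because $\|U_I\|_F^2$ and $\|V_J\|_F^2$ are at most $6\ell^4K/d\le6\ell^4p^2$.

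\smallskip\noindent{\bf Checking (R2):} Let $Z=UX^T+LV^T\in T_0$ and $F'=\Omega'\setminus\Omega_0$. A column $j\notin J$ contains at most $d/\ell^3+|I|\le2d/\ell^3$ elements of $F'$, and $X^j=0$ for $j\in J$. So $A4$ gives
\[
\|P_{F'}(UX^T)\|_F^2\le\frac{(r+2d/\ell^3)\ell^2}{n}\|X\|_F^2=o(p)\|X\|_F^2.
\]
The corresponding bound holds for $LV^T$. By \eqref{eq:good1},
\[
\|P_{\Omega_0}(Z)\|_F^2\ge\|P_{\Omega'}(Z)\|_F^2-\|P_{F'}(Z)\|_F^2\ge\big(\tfrac p4-o(p)\big)\|Z\|_F^2\ge\kappa^2\|Z\|_F^2.
\]

\noindent{\bf Checking (R3):} Take $Q=Q'-P_F(Q')$, which is supported on $\Omega$. By \eqref{eq:good2} and \eqref{eq:scales},
\[
\|P_F(Q')\|_F^2\le6n\ell\cdot r\ell^8/d^2\le6\ell^9p=o(1).
\]
Hence $\|Q-UV^T\|\le\frac14$. By \eqref{eq:good1}, the map $P_{\Omega'}\Pt$ has norm at most $\sqrt p$ with respect to $\|\cdot\|_F$, and so does its adjoint $\Pt P_{\Omega'}$. Since $F\subseteq\Omega'$,
\[
\|\Pt(Q)-UV^T\|_F\le\tfrac1n+\sqrt p\,\|P_F(Q')\|_F\le\tfrac1n+\sqrt6\,\ell^{9/2}p\le\varepsilon.
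\]
The left side bounds both $\|QV-U\|_F$ and $\|Q^TU-V\|_F$.

\smallskip\noindent{\bf Checking (R4) and (R5):} We have $0.9d-d/2-|J|\ge d/4$. So Lemma~\ref{lem:flat} applies with $t=t_1$ to the rows of $I$ that are not thin. It gives a matrix of norm at most
\[
\frac{8\sqrt K}{a\sqrt p}\cdot\frac{\sqrt6\,\ell^2+C_1}{\sqrt d}=O(\ell^2\sqrt p)\le\frac1{16}.
\]
By $A3$ and \eqref{eq:slab} at $s=p/2$, the lemma applies with $t=ap/2$ to the thin rows of $I$. There are at most $80/(\gamma p)$ of them, so it gives a matrix of norm at most
\[
\frac{8\sqrt K}{ap}\cdot\frac{\sqrt{80/\gamma}+C_1}{\sqrt d}=\frac{8(\sqrt{80/\gamma}+C_1)}{aC_0^{3/2}}.
\]
Choose $C_0$ so that this is at most $1/16$, and let $Y_1$ be the sum of the two matrices. This proves (R4), and (R5) is symmetric. Lemma~\ref{lem:repair} now gives recovery.
\end{proof}

\section{Conclusions}
For rank at least two, near-isotropy of all small sets of rows is impossible, and nuclear norm minimization does not need it. A spectral gap and a lower isotropy bound of order $\mu_0^2r^3/d$ are enough. On classes closed under relabeling, the best pattern has $\Theta(r^{1/3}n^{5/3})$ entries for $2\le r\le n^{1-\gamma}$. For bounded rank and coherence, Ramanujan graphs attain this order.

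We have not determined the best dependence on $r$ and $\mu_0$ in Corollary~\ref{cor:expander}, where the graph and the matrix are both adversarial. The question in \cite{BJ} about the information-theoretic limit on $\delta_d$, for arbitrary decoders, is also not settled here.

\appendix
\section{Proof of Claim~\ref{cl:upper}}
\begin{proof}
Let $n=n_1$ and $k=\lceil sn\rceil$. Write the first two coordinates of $\sqrt n\,U^i$ as $\pm\rho_i(\cos\phi_i,\sin\phi_i)$ with $\rho_i\ge0$, and order the rows so that $0\le\phi_1\le\dots\le\phi_n<\pi$. Extend by $\phi_{i+n}=\phi_i+\pi$ and $\rho_{i+n}=\rho_i$. For $1\le i\le n$, put
\[
w_i=\phi_{i+k-1}-\phi_i,\qquad m_i=\frac1k\sum_{l=i}^{i+k-1}\rho_l^2.
\]
The average of $w_i$ is $\pi(k-1)/n\le\pi s$, and the average of $m_i$ is $2$. So some $i$ has $m_i/2+2w_i/(\pi s)\le3$. The arithmetic-geometric mean inequality then gives $m_iw_i^2\le2\pi^2s^2$.

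Let $S=\{i,\dots,i+k-1\}$ modulo $n$. Let $x$ be a unit vector in the plane of the first two coordinates, perpendicular to the direction with angle $\phi_i+w_i/2$. Then $\sqrt n\,|\ip{U^l}{x}|\le\rho_lw_i/2$ for $l\in S$. Therefore
\[
\theta(s)\le\frac nk\|U_Sx\|^2\le\frac{m_iw_i^2}{4}\le\frac{\pi^2s^2}{2}.\qedhere
\]
\end{proof}

\section{Proof of Claim~\ref{cl:random}}
\begin{proof}
Let $\ell=\log n$. By \cite[Theorem 5.39]{V12}, an $N\times r$ matrix with independent isotropic subgaussian rows has all its singular values within $C'\sqrt r+t$ of $\sqrt N$, with probability at least $1-2e^{-c't^2}$. The constants are absolute for our two distributions. Apply this to $\Gamma$, and to each nonempty set $S$ of rows with $c't^2=2|S|\ell$. With probability $1-o(1)$,
\[
\tfrac n2\Id\preceq\Gamma^T\Gamma\preceq2n\,\Id,\qquad\|U_S\|^2\le\tfrac2n\|\Gamma_S\|^2=O\big((r+|S|\ell)/n\big)\ \text{ for all }S.
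\]
The same holds for $\Lambda$ and $V$. This proves the second half of $A4$. Taking $|S|=1$ gives $A1$ with $K=O(r+\ell)$. In the uniform case $\|\Gamma^i\|^2\le3r$, so we may take $\mu_0=6$.

Given $\Gamma$ and $\Lambda$, the entry $\ip{U^i}{V^j}$ is distributed as $\|U^i\|\|V^j\|$ times one coordinate of a uniform unit vector in $\R^r$. That coordinate exceeds $t$ in absolute value with probability at most $2e^{-rt^2/2}$. Take $t=\sqrt{6\ell/r}$. A union bound gives $\|UV^T\|_\infty=O(\sqrt r\,\ell^{3/2}/n)$ with probability $1-o(1)$, which completes $A4$.

For $\theta$ we use the small-ball method \cite{KM}. For a unit vector $x$, the density of $\ip{\Gamma^i}{x}$ is at most $1/2$. In the uniform case this follows from Ball's theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ball}. So the slab $\{z:|\ip zx|\le s/4\}$ has probability at most $s/4$.

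Half-spaces in $\R^r$ have VC dimension $r+1$. Hence the largest difference between the empirical and true measures of a half-space has expectation $O(\sqrt{r/n})$ \cite[Theorem 8.3.23]{V18}, and the same is true for slabs. By Markov's inequality, this difference is at most $\frac14(r/n)^{2/5}$ with probability $1-o(1)$. Then for all $x$ and all $s\ge(r/n)^{2/5}$, the slab above contains at most $sn/2$ rows of $\Gamma$.

If $|S|\ge sn$, at least half of the rows in $S$ therefore lie outside the slab. Thus $\Gamma_S^T\Gamma_S\succeq\frac{s^2}{32}|S|\,\Id$, and so $U_S^TU_S\succeq\frac{s^2}{64}\frac{|S|}{n}\Id$. The argument for $V$ is the same.
\end{proof}

\section{Proofs of Lemmas used to prove Theorem~\ref{thm:main}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For vectors $f_i,g_j$ in a Euclidean space, summing over coordinates gives
\[
\Big|\sum_{i,j}\Delta_{ij}\ip{f_i}{g_j}\Big|\le\|\Delta\|\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_j\|g_j\|^2\Big)^{1/2}.
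\]
For (i), take $f_i=y_iL^i$ and $g_j=z_jX^j$, where $y,z$ are unit vectors.

For (ii), we have $\ip{UX^T}{LV^T}=0$. So the quantity to be bounded is $|\sum_{i,j}\Delta_{ij}\ip{U^i}{X^j}\ip{L^i}{V^j}|$. Take $f_i=U^i\otimes L^i$ and $g_j=X^j\otimes V^j$, and use $A1$.

For (iii), we have $A_j-\Id=\sum_i\Delta_{ij}U^iU^{iT}$. Treating each of the $r^2$ entries separately,
\[
\sum_j\|A_j-\Id\|_F^2\le\|\Delta\|^2\sum_i\|U^i\|^4\le\lambda^2n_1n_2\cdot\frac{Kr}{n_1}.
\]
The bound for $B_i$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix $i\in I$, and let $N$ be its set of neighbors outside $J$. The compact convex set $\{\sum_{j\in N}w_jV^j:\|w\|_\infty\le1\}$ has support function $x\mapsto\sum_{j\in N}|\ip{V^j}{x}|$. On unit vectors this is at least $tp\sqrt{n_2}/4$, so the set contains the ball of that radius about the origin. By $A1$, we can therefore write
\[
U^i=\sum_{j\in N}w_jV^j\quad\text{with}\quad|w_j|\le b:=\frac{4\sqrt K}{tp\sqrt{n_1n_2}}.
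\]
Use these coefficients as row $i$ of $Y_1$. Then $Y_1V=U_I$ and $|(Y_1)_{ij}|\le b\,(G_I)_{ij}$ for all $i,j$. Since $G_I$ is nonnegative,
\[
\|Y_1\|\le b\|G_I\|\le bp\big(\sqrt{|I|n_2}+\lambda\sqrt{n_1n_2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $D_1$ and $D_2$ be the coordinate projections onto $I^c$ and $J^c$.

\smallskip\noindent{\bf Splitting $T$:} Let $Z=UX^T+LV^T\in T$. The matrix $U^TD_1U$ is invertible because $\|U_I\|<1$. Put $W=(U^TD_1U)^{-1}U^TD_1L$, and replace $(X,L)$ by $(X+VW^T,L-UW)$. This leaves $Z$ unchanged and makes $U^TD_1L=0$. Now $Z=Z_0+Z_1$, where
\[
Z_0=U(D_2X)^T+(D_1L)V^T\in T_0,\qquad Z_1=UX_J^T+L_IV^T.
\]
The matrix $Z_1$ vanishes on $I^c\times J^c$. So (R2) gives
\begin{equation}\label{eq:split}
\|Z_0\|_F\le\kappa^{-1}\|P_{\Omega_0}(Z)\|_F.
\end{equation}

\noindent{\bf Injectivity:} If $\Po(Z)=0$, then $Z=Z_1$ by \eqref{eq:split}. On $I\times J^c$ its entries are $\ip{L^i}{V^j}$, so the spanning condition in (R4) gives $L_I=0$. Likewise (R5) gives $X_J=0$. Hence $Z=0$.

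\smallskip\noindent{\bf An approximate certificate:} Let $Y'=D_1QD_2+Y_1+Y_2$, which is supported on $\Omega$. Since $\|D_1UV^TD_2-UV^T\|\le\|U_I\|+\|V_J\|\le2\varepsilon$,
\[
\|Y'-UV^T\|\le\tfrac14+2\varepsilon+\tfrac18+\tfrac18=\tfrac12+2\varepsilon.
\]
Let $R=UV^T-\Pt(Y')\in T$. Then
\[
RV=U-Y'V=D_1(U-QV)+D_1QV_J-Y_2V_J.
\]
This matrix vanishes on the rows in $I$, and its Frobenius norm is at most $(1+\frac54+\frac18)\varepsilon=\frac{19}8\varepsilon$. Symmetrically, $R^TU$ vanishes on the rows in $J$ and obeys the same bound. As $R\in T$, we get $\|R\|_F^2\le\|RV\|_F^2+\|R^TU\|_F^2\le(4\varepsilon)^2$.

\smallskip\noindent{\bf The final correction:} For $Z=Z_0+Z_1$ as above, $\ip R{Z_1}=\ip{R^TU}{X_J}+\ip{RV}{L_I}=0$. By \eqref{eq:split},
\[
|\ip RZ|=|\ip R{Z_0}|\le\frac{4\varepsilon}{\kappa}\|P_{\Omega_0}(Z)\|_F\quad\text{for all }Z\in T.
\]
So $P_{\Omega_0}(Z)\mapsto\ip RZ$ is a well-defined linear functional on $P_{\Omega_0}(T)$ of norm at most $4\varepsilon/\kappa$. Let $Y_3\in P_{\Omega_0}(T)$ represent it. Then $Y_3$ is supported on $\Omega_0$, $\Pt(Y_3)=R$ and $\|Y_3\|_F\le4\varepsilon/\kappa$. The matrix $Y=Y'+Y_3$ satisfies $\Pt(Y)=UV^T$ and
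\[
\|Y-UV^T\|\le\frac12+\frac{6\varepsilon}{\kappa}<1.
\]
Lemma~\ref{lem:dc} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a) for rank one}\label{app:rankone}
\begin{proof}
Injectivity was shown in \eqref{eq:inj}, so only the certificate is needed. Write $U=u$, $V=v$ and $\theta=\theta(p)$. Give row $i$ the weight $\alpha_i=u_i^2$ and column $j$ the weight $\beta_j=v_j^2$. Delete the vertices of weight zero; the certificate will vanish there. Each side has total weight $1$, and no vertex is isolated because $\theta>0$. For a set $S$ of rows and a set $S'$ of columns, $A1$ gives
\begin{equation}\label{eq:mix}
\Big|\frac1p\sum_{i\in S,\,j\in S'}G_{ij}\alpha_i\beta_j-\alpha(S)\beta(S')\Big|\le\lambda K\sqrt{\alpha(S)\beta(S')}.
\end{equation}

We claim that nonempty sets $S,S'$ with no edge between them satisfy
\begin{equation}\label{eq:hall}
\alpha(S)+\beta(S')<1.
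\end{equation}
Suppose not. By symmetry, assume $\alpha(S)\ge\frac12$, and put $b=\beta(S')>0$. Then $\alpha(S^c)\le b$, and \eqref{eq:mix} gives $b\le2(\lambda K)^2$. Every neighbor of $S'$ lies in $S^c$, and $A_j\ge\theta$. So \eqref{eq:mix} for the pair $S^c,S'$ gives $\theta b\le b^2+\lambda Kb$. Thus $\theta\le2(\lambda K)^2+\lambda K$, which contradicts $\lambda K\le\theta/5$.

It follows that the graph is connected. Otherwise a component with sides $S,S'$ would give two edge-free pairs, $(S,S'^c)$ and $(S^c,S')$, of total weight $2$.

The weighted form of Hall's theorem concerns nonnegative vertex weights with the same total $w$ on each side. It says that they are the row and column sums of a nonnegative matrix supported on the edges, provided that every edge-free pair of sets has weight at most $w$. Since \eqref{eq:hall} is strict, this applies to the weights $\alpha_i-\xi\deg(i)$ and $\beta_j-\xi\deg(j)$ for small $\xi>0$. Adding $\xi$ on each edge gives a matrix $f$ that is positive exactly on the edges, with row sums $\alpha_i$ and column sums $\beta_j$.

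Put $Y_{ij}=f_{ij}/(u_iv_j)$. Then $Yv=u$ and $Y^Tu=v$. After changing the signs of some rows and columns, $u$ and $v$ are positive and $Y$ is nonnegative. The matrix $YY^T$ is then irreducible, and it has the positive eigenvector $u$ with eigenvalue $1$. By the Perron--Frobenius theorem, this eigenvalue is the largest and is simple. Hence $\|Y-uv^T\|<1$.
\end{proof}

\section{Proofs of Lemmas used to prove Theorem~\ref{thm:random}}\label{app:random}
\begin{proof}[Proof of Lemma~\ref{lem:good}]
We use three estimates from \cite[Theorem 2.6, Lemmas 3.1 and 3.2]{CLMW}, of which the first and third are due to \cite{CR}. There is an absolute constant $C'$ such that the following holds under $A1$. If $Z\in T$ is fixed and $\Phi\sim\Ber(q)$ with $q\ge C'K\ell/n$, then with probability $1-O(n^{-2})$,
\begin{gather*}
\|\Pt-q^{-1}\Pt P_\Phi\Pt\|_{F\to F}\le\tfrac12,\qquad\|Z-q^{-1}\Pt P_\Phi(Z)\|_\infty\le\tfrac12\|Z\|_\infty,\\
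\|Z-q^{-1}P_\Phi(Z)\|\le C'\sqrt{n\ell/q}\,\|Z\|_\infty.
\end{gather*}
The first estimate, with $q=p/2$, gives \eqref{eq:good1}.

For \eqref{eq:good2}, let $m=\lceil2\log_2n\rceil$. Write $\Omega'$ as the union of independent sets $\Phi_1,\dots,\Phi_m\sim\Ber(q)$, where $(1-q)^m=1-p/2$. Then $q\ge p/(2m)\ge C'K\ell/n$ by \eqref{eq:scales}. Define
\[
W_0=UV^T,\qquad W_k=W_{k-1}-q^{-1}\Pt P_{\Phi_k}(W_{k-1}),\qquad Q'=\sum_{k=1}^mq^{-1}P_{\Phi_k}(W_{k-1}).
\]
Each $\Phi_k$ is independent of $W_{k-1}$. So with probability $1-o(1)$, the three estimates hold at every step. Then $\|W_k\|_F\le2^{-k}\sqrt r$, and $\|W_k\|_\infty\le2^{-k}\sqrt r\,\ell^2/n$ by $A4$. It follows that
\[
\|\Pt(Q')-UV^T\|_F=\|W_m\|_F\le\frac1n,\qquad\|Q'\|_\infty\le\frac{2\sqrt r\,\ell^2}{qn}=O(\sqrt r\,\ell^3/d).
\]
Finally, since each $W_k$ lies in $T$,
\[
\|\Ptp(Q')\|\le\sum_{k=1}^m\|q^{-1}P_{\Phi_k}(W_{k-1})-W_{k-1}\|=O\big(\ell^3\sqrt{r/d}\big)=O(\ell^3p)=o(1).
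\]
These bounds give \eqref{eq:good2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $\mathcal B$ be the family of patterns $\Omega$ such that $|\Omega'\setminus\Omega|>2t$ for all $\Omega'\in\mathcal A$. We may assume $p<1$ and $\Pr(\mathcal B)>0$. Let $\nu$ be $\Ber(p)$ conditioned on $\mathcal B$.

We generate $\Omega\sim\nu$ and $\Omega'\sim\Ber(p/2)$ together, one entry at a time. Let $q_k$ be the conditional probability under $\nu$ that entry $k$ lies in $\Omega$, given the earlier entries of $\Omega$. Draw an independent uniform $\xi_k\in[0,1]$. Put the entry in $\Omega$ if $\xi_k\le q_k$, and in $\Omega'$ if $\xi_k\le p/2$. Then $\E|\Omega'\setminus\Omega|=\sum_k\E(p/2-q_k)_+$.

Let $\mathrm{kl}(q,p)$ denote the relative entropy between Bernoulli laws. It is nonnegative, and the variational formula for relative entropy, with the test function $z\mapsto-z$, gives
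\[
\mathrm{kl}(q,p)\ge-q-\log(1-p+p/e)\ge p/2-q.
\]
By the chain rule,
\[
\E|\Omega'\setminus\Omega|\le\sum_k\E\,\mathrm{kl}(q_k,p)=\log\frac1{\Pr(\mathcal B)}.
\]
On the other hand, $\Omega\in\mathcal B$ always, and $\Omega'\in\mathcal A$ with probability at least $1/2$. So the left side is at least $t$, and $\Pr(\mathcal B)\le e^{-t}$.
\end{proof}

\end{document}
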